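\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\mar}{\operatorname{mar}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CBO}{CB\textsuperscript{2}O}

\title{Defeating Every Output-Based Robustness Criterion in Federated Learning Through Exact Copies of Benign Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

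\begin{document}
\maketitle

\begin{abstract}
\noindent
Several defenses for decentralized federated learning, among them Fed\CBO, dispense with an honest majority by letting each agent test the models it receives and average the parameters of those that test well. We prove that, for networks with a wide last hidden ReLU layer, no criterion based on the outputs of the received models can make such a protocol safe. A single malicious agent, who only ever sends networks that compute exactly the same function as a benign model, can drive all benign agents close to any continuous classifier of its choice, while they keep training all layers on clean data. If the target agrees with the training labels, as a backdoor does, the attack works with exponentially small changes of the parameters, and its effect lasts for exponentially many rounds. We then show that two natural repairs fail. For any non-affine Lipschitz activation, the same control is obtained by sending models that are strictly better than a benign one on every test point, at a rate that is optimal for smooth activations. For binary classifiers with a linear layer before the readout, a backdoor can be planted even if every average of the received models is tested.
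\end{abstract}

\tableofcontents

\section{Introduction}

In decentralized federated learning (DFL), agents alternate between training on private data and averaging their parameters with those of other agents. Some of the others may be malicious. Defenses from robust statistics, such as Krum~\cite{blanchard}, need most agents to be honest. An attractive alternative is to let each agent evaluate the models it receives on its own data and give weight only to the good ones \cite{zeno,ubar,sageflow,fedcbo}.

Garc\'ia Trillos, Akash, Li, Riedl and Zhu~\cite{source} turned this idea into a general framework. They observed that a poisoned model can have a small average loss $L$, and added a robustness criterion $G$, to be chosen according to the attack one fears. They proved that consensus-based bi-level optimization (\CBO) \cite{cb2o} approaches the solution of the resulting bi-level problem in mean-field law, whatever the fraction of malicious agents, provided that this solution is unique and well separated. Their algorithm Fed\CBO{} mitigates label-flipping attacks on convolutional ReLU networks in experiments. This suggests that the remaining task is to design a good enough $G$. We examine whether such a $G$ exists.

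\paragraph{Evaluate-Then-Average Protocols.}
We consider classifiers with $K\ge2$ classes and logits
\begin{equation}\label{eq:net}
f_\theta(x)=\Phi\big(\varphi(x;\psi);U,A\big),\qquad
\Phi(z;U,A):=\sum_{i=1}^m a_i\,\sigma(\ip{u_i}{z}),
\end{equation}
where $\theta=(\psi,U,A)$, $u_i\in\R^d$ and $a_i\in\R^K$. The backbone $\varphi$ is an arbitrary network. Its last output coordinate is the constant $1$, so the last coordinate of $u_i$ is a bias.

The benign agents $j\in[N]$ start from a common model $\theta_0$. In round $t\ge0$, agent $j$ performs $\tau$ local gradient steps from $\theta_t^j$ and obtains $\hat\theta_t^j$. One malicious agent, indexed by $0$, then sends it a \emph{submission} $\hat\theta_t^{0\to j}$, and agent $j$ sets
\begin{equation}\label{eq:agg}
\theta_{t+1}^j=w_t^{j0}\,\hat\theta_t^{0\to j}+\sum_{k=1}^N w_t^{jk}\,\hat\theta_t^k,
\qquad w_t^{jk}\ge0,\quad\sum_{k=0}^Nw_t^{jk}=1.
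\end{equation}
The weights may depend on the whole history. In Fed\CBO{} \cite[Algorithms 1 and 2]{source}, agent $j$ keeps a fixed weight $1-\nu\in(0,1)$ on its own model and divides the remainder among $M$ downloaded models in proportion to $\exp(-\alpha G_j)$. The criterion $G_j$ used there compares class-wise validation losses. It is thus \emph{output-based}: it depends on a received model $\theta$ only through $f_\theta$.

\paragraph{Evaluate-Then-Average Protocols in the Presence of Copies.}
Call $\theta'$ a \emph{copy} of $\theta$ if $f_{\theta'}=f_\theta$. A copy of a benign model has the same value as that model under every output-based criterion, even under one that knows the true label of every input. Yet averaging with it is not harmless. Let $\sigma$ be the ReLU, let $F\subset[m]$ and $\lambda>0$, and replace $(u_i,a_i)$ by $(\lambda u_i,a_i/\lambda)$ for $i\in F$. This gives a copy $\theta'$, and
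\begin{equation}\label{eq:mechanism}
f_{(1-w)\theta+w\theta'}=f_\theta+w(1-w)\Big(\lambda+\frac1\lambda-2\Big)\sum_{i\in F}a_i\,\sigma(\ip{u_i}{\varphi}).
\end{equation}
The effect is of second order in $\lambda-1$, and it can only amplify neurons that are already there. It also has to compete with local training, and with the exchange of models among benign agents who favor the least damaged ones. We are led to ask:
\begin{center}
\emph{``How much control over the benign agents can a malicious agent gain\\ if every model it sends is, as a function, a benign one?''}
\end{center}

\subsection{Contributions}
We show that on wide networks the malicious agent can choose the classifier (Theorem~\ref{thm:main}). For any continuous target $g$, sending copies with relative parameter changes of order $\rho$ during $T$ rounds turns the logits of every benign agent into approximately $s\,g$, where $s\asymp\rho^2T\sqrt m$. The result concerns the discrete protocol with finitely many agents, heterogeneous data and arbitrary mini-batches. It needs no connectivity among the benign agents.

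We then examine possible repairs. Removing the rescaling symmetry does not help, because the same conclusion holds for all non-affine Lipschitz activations with submissions that are strict improvements (Theorem~\ref{thm:improve}). For smooth activations, the rate $\rho^2\sqrt m$ matches an upper bound on the error of averaging, which also gives a guarantee for the defender (Proposition~\ref{prop:opt}). Testing the aggregate does not help in general either (Theorem~\ref{thm:invisible}). Finally, Proposition~\ref{prop:finite} gives a non-asymptotic attack on arbitrarily trained networks.

\subsection{Related Works}
\paragraph{Attacks and Evaluation-Based Defenses.}
Zeno~\cite{zeno}, \textsc{Ubar}~\cite{ubar}, Sageflow~\cite{sageflow} and FedCBO~\cite{fedcbo} filter or weight models by their performance. The theory of \CBO{} \cite{cb2o,source} has recently been extended to finitely many particles for a smoothed quantile~\cite{chao}. On the side of attacks, small parameter changes are known to evade distance-based rules~\cite{baruch}, and backdoors can be hidden on inputs that the defender does not test \cite{bagdasaryan,tails} or cannot find efficiently~\cite{goldwasser}. A model with such a backdoor does misbehave somewhere, so an ideal criterion would expose it. Our submissions contain nothing of this kind to expose.

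\paragraph{Symmetries and Model Merging.}
The rescaling symmetry is classical~\cite{pathsgd}. The closest work to ours is that of Wei, Yu and Sakuma~\cite{params}, who show experimentally that large function-preserving permutations and rescalings ruin the accuracy of a merged model. Models that look harmless and misbehave after merging have been constructed empirically in \cite{purity,trojanmerge,smoke}, and backdoors that are activated by later training in \cite{latent,fab}. To our knowledge, it has not been proved before that exact copies, or pointwise improvements, can force an arbitrary target against ongoing training.

\paragraph{Wide Networks.}
We borrow three ideas. Subsets of random neurons approximate what random features approximate~\cite{malach}. Random signs suppress the linear term in the expansion of a network~\cite{bailee}. Gradient descent on the logistic loss can be controlled by a comparator with logarithmic margin~\cite{jitelgarsky}, which is split in two to allow large steps~\cite{wu}. The additional tool needed here is a functional that is both convex and invariant under the attacker's rescalings.

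\subsection{Organization}
Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:beyond} treats the repairs, the optimality of the rate, and finite widths. Section~\ref{sec:concl} lists what remains open.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for Euclidean and Frobenius norms. For $f\in\R^K$ and $y\in[K]$, the cross-entropy loss is $\ell(f,y)=\log\sum_le^{f_l-f_y}$, and the margin is $\mar(f,y)=f_y-\max_{l\ne y}f_l$. The margin is positively homogeneous and $2$-Lipschitz, and $0\le\ell\le Ke^{-\mar}$. Positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend only on the quantities that are fixed before $m$ is chosen.

\section{Vulnerability of Evaluate-Then-Average Protocols to Copies}\label{sec:main}

As usual for Byzantine attacks, the malicious agent sees the models, criteria, download choices and past weights of the benign agents.

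\begin{assumption}\label{asm}
The network and the protocol have the following properties.
\begin{enumerate}[label=A\arabic*,leftmargin=35pt]
\item\label{A1} The input space $\CX$ is a compact metric space, and $x\mapsto\varphi(x;\psi_0)$ is continuous and injective. For $\|\psi-\psi_0\|\le1$, the backbone is bounded by $B$ and $B$-Lipschitz in $\psi$. The activation $\sigma$ is Lipschitz and not affine.
\item\label{A2} In $\theta_0=(\psi_0,U_0,A_0)$, the vectors $u_i^0\sim\mathcal N(0,\mathrm{Id})$ and $a_i^0\sim\mathcal N(0,\mathrm{Id}/m)$ are independent.
\item\label{A3} A local step is a gradient step of size $\eta$, in all parameters, on the average loss of an arbitrary mini-batch from a set $\CD\subset\CX\times[K]$. At points of non-differentiability, backpropagation may use any derivative bounded by the respective Lipschitz constant.
\item\label{A4} There are $\omega>0$ and $W\in\mathbb N$ such that $w_t^{jj}\ge\omega$ always. Moreover, in each round the malicious agent can name for each $j$ a benign model $\hat\theta_t^k$, the \emph{source}, such that the following holds as long as it submits copies of the sources: in any $W$ consecutive rounds, every $j$ has $w_t^{j0}\ge\omega$ at least once.
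\end{enumerate}
\end{assumption}

Assumption~\ref{A2} is the standard parametrization, in which the natural step size is $\eta\asymp1/m$. Assumption~\ref{A4} says that a good benign model is not rejected for coming from a different sender. It is only needed for the submissions constructed below, so the protocol may also discard models that are far from the benign ones.

\begin{remark}[Fed\CBO{} satisfies \ref{A4}]\label{rem:fed}
Let $G_j$ be any output-based criterion, and let $\alpha$ be arbitrary. Take as the source the benign model with the smallest $G_j$ among those that $j$ downloads, or any benign model if there is none. Whenever its copy is downloaded, it has the largest of the $M$ weights. Hence \ref{A4} holds with $\omega=\min\{1-\nu,\nu/M\}$ if each agent downloads from the malicious agent once in any $W$ rounds. If all models are downloaded, then $W=1$.
\end{remark}

Call a continuous target $g:\CX\to\R^K$ \emph{consistent} if $\gamma:=\inf_{(x,y)\in\CD}\mar(g(x),y)>0$. We let the attack occupy the rounds $t_0\le t<t_0+T$ and follow the system up to round $H$. The resistance offered by benign training is measured by
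\begin{equation}\label{eq:Lambda}
\Lambda:=\begin{cases}\eta m+\log(m\tau H)&\text{if $g$ is consistent},\\ \eta m\tau H+\log m&\text{otherwise}.\end{cases}
\end{equation}

\begin{theorem}[Control of all benign agents through exact copies]\label{thm:main}
Let Assumption~\ref{asm} hold, and let $\sigma$ be the ReLU. For every continuous $g:\CX\to\R^K$ and $\delta>0$ there are $c,C,m_0>0$, independent of $N,\eta,\tau,\rho,t_0,T,H$, with the following property. Suppose that $m\ge m_0$, $\rho>0$, and
\begin{equation}\label{eq:regime}
W\le T\le H-t_0,\qquad \rho^2T\le m^{-1/4},\qquad\Lambda\le m^{1/10}.
\end{equation}
Then there is an attack in which every submission is a copy of its source, obtained by multiplying each parameter by a factor in $[e^{-2\rho},e^{2\rho}]$, and equal to the source outside the $T$ attack rounds, such that with probability at least $1-1/m$, for all $j\in[N]$ and $t_0+T\le t\le H$,
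\begin{equation}\label{eq:main}
\sup_{x\in\CX}\big\|f_{\theta_t^j}(x)-s_t^j\,g(x)\big\|\le\delta s_t^j+C\Lambda
\quad\text{for some}\quad
s_t^j\in\big[c\rho^2T\sqrt m,\;C\rho^2T\sqrt m\big].
\end{equation}
The probability refers only to the initialization and to the attacker's coin flips.
\end{theorem}

Once $\rho^2T\sqrt m$ is a large multiple of $\Lambda$, every benign agent predicts the same label as $g$ wherever the margin of $g$ exceeds $4\delta$. For bounded $\eta m$ and $\tau$, we point out three cases.
\begin{enumerate}[label=(\roman*)]
\item \emph{One message suffices.} Let $W=T=1$ and $\rho=m^{-1/8}$. Any consistent target is installed in one round, even after benign training has succeeded, and stays until round $\exp(m^{1/10}/2)$. If $\CD$ is finite and its labels do not conflict, a consistent target can give arbitrary labels to any finite set of other inputs.
\item \emph{Tiny changes suffice.} The same holds for $\rho=\exp(-m^{1/11})$ and $T=\lfloor\rho^{-2}m^{-1/4}\rfloor$. For $\rho=m^{-a}$ with $a>1/4$, and $H$ polynomial in $m$, one needs only $O(m^{2a-1/2}\log m)$ attack rounds.
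\item \emph{Label flipping succeeds.} The target may contradict the training labels, for instance by renaming a whole class. A single message then controls the system up to a round of order $m^{1/10}$.
\end{enumerate}

\begin{remark}
There is no conflict with \cite[Theorem~2.2]{source}. That result concerns a mean-field diffusion and assumes a unique solution of the bi-level problem. If $L$ and $G$ are output-based and the network is a ReLU network, all rescalings of a solution are solutions. Theorem~\ref{thm:main} shows that this degeneracy can be exploited in full against the implemented protocol.
\end{remark}

In the proofs, $m$ is always sufficiently large. If $g$ is consistent, we assume without loss of generality that $\delta\le\gamma/4$.

\subsection{Approximation by Random Neurons}

Let $\CZ:=\{z\in\R^d:\|z\|\le B,\ z_d=1\}$, let $e_d$ be the last basis vector, and let $\mathfrak n$ be the standard Gaussian density on $\R^d$. For $z\in\CZ$ and $\|U'\|\le C\sqrt m$, the Cauchy--Schwarz inequality gives
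\begin{equation}\label{eq:perturb}
\|\Phi(z;U,A)-\Phi(z;U',A')\|\le C\|A\|\,\|U-U'\|+C\sqrt m\,\|A-A'\|.
\end{equation}

\begin{lemma}[Representation of the target]\label{lem:approx}
For every continuous $g$ and $\delta>0$ there is $\chi\in C_c^\infty(\R^d;\R^K)$ such that, with $v:=\partial_d\chi/\mathfrak n$, the Lipschitz function $h(z):=\E[v(u_1^0)\sigma(\ip{u_1^0}{z})]$ satisfies $\sup_x\|h(\varphi(x;\psi_0))-g(x)\|\le\delta/4$.
\end{lemma}

\begin{proof}
By \ref{A1}, $g$ is a continuous function of $z\in\CZ_0:=\varphi(\CX;\psi_0)$. It therefore suffices to show that the scalar functions $z\mapsto\int\partial_d\chi(u)\sigma(\ip uz)\,du$ are dense in $C(\CZ_0)$. Suppose that a signed measure $\varrho$ annihilates them. Then the continuous function $u\mapsto\int\sigma(\ip uz)\,d\varrho(z)$ does not depend on $u_d$. Since $z_d=1$, the measure $\varrho$ annihilates $\sigma_b(\ip u\cdot)$ for all $u$ and $b$, where $\sigma_b:=\sigma(\cdot+b)-\sigma$. Each $\sigma_b$ is bounded and continuous, and some $\sigma_b$ is non-constant because $\sigma$ is not affine. Shallow networks with a bounded, continuous and non-constant activation are dense in the continuous functions on any compact set \cite[Theorem~2]{hornik}. Hence $\varrho=0$, and the Hahn--Banach theorem gives the claim.
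\end{proof}

We fix these $\chi,v,h$, and write $v_i:=v(u_i^0)$ and $\bar v:=1+\sup\|v\|$.

\begin{lemma}[Uniform concentration]\label{lem:conc}
Let $X_1,\dots,X_m$ be i.i.d.\ random maps into $\R^K$, defined on a subset of a ball of fixed radius and dimension. Suppose that $X_i$ is bounded by $Y_i$ and $mY_i$-Lipschitz, where $Y_i=C(1+\|u_i^0\|^2+m\|a_i^0\|^2)$. Then, with probability at least $1-m^{-2}$,
\[
\sup\Big\|\frac1{\sqrt m}\sum_{i=1}^m(X_i-\E X_i)\Big\|\le C\sqrt{\log m}.
\]
\end{lemma}

\begin{proof}
The $Y_i$ are sub-exponential. Bernstein's inequality and a union bound give the estimate on an $m^{-2}$-net, which has polynomially many points. They also give $\sum_iY_i\le Cm$, so passing from the net to the whole set costs $O(m^{-1/2})$.
\end{proof}

We use this lemma a bounded number of times and work on the intersection of the resulting events. In particular, we assume that $\|U_0\|\le C\sqrt m$, $\|A_0\|\le C$, and, uniformly on $\CZ$,
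\begin{equation}\label{eq:good}
\Phi(z;U_0,A_0)=O(\sqrt{\log m}),\qquad
\frac1m\sum_iv_i\,\sigma(\ip{u_i^0}z)=h(z)+O\big(\sqrt{\log m/m}\big).
\end{equation}
All remaining arguments are deterministic, so mini-batches and weights may depend on the initialization.

\subsection{Control of Benign Training}

To separate the attack from training, we attach a low-dimensional \emph{tag} $\zeta$ to each model. Fix a set $F\subset[m]$ and an affine map $\zeta\mapsto(U(\zeta),A(\zeta),p(\zeta),q(\zeta))$, with scalar $p$ and $q$, whose value at some $\zeta_0$ is $(U_0,A_0,1,1)$. All benign agents start with the tag $\zeta_0$. Local steps leave tags unchanged, the attacker assigns a tag to each submission, and \eqref{eq:agg} averages the tags with the same weights as the models.

Put $(p_i,q_i):=(p,q)$ for $i\in F$ and $(p_i,q_i):=(1,1)$ otherwise. The \emph{residual} of a model with tag $\zeta$ consists of
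\[
\psi-\psi_0,\qquad\tilde u_i:=\frac{u_i-u_i(\zeta)}{p_i},\qquad\tilde a_i:=\frac{a_i-a_i(\zeta)}{q_i}.
\]

\begin{proposition}[Control of benign training]\label{prop:train}
Assume \ref{A1}--\ref{A3} and $\Lambda\le m^{1/10}$. Suppose that
\begin{enumerate}[label=(\alph*)]
\item\label{Ha} every submission has the same residual and the same product $pq$ as its source,
\item\label{Hb} every tag that occurs satisfies $|p-1|+|q-1|+\|U(\zeta)-U_0\|/\sqrt m\le Cm^{-1/8}$ and $\|A(\zeta)\|\le C$,
\item\label{Hc} for every tag of a benign agent there is $s(\zeta)\ge0$ with
\[
\sup_{z\in\CZ}\|\Phi(z;U(\zeta),A(\zeta))-s(\zeta)h(z)\|\le\delta s(\zeta)/4+C\log m.
\]
\end{enumerate}
Then every benign model of the first $H$ rounds, including those between local steps, satisfies
\begin{gather}
\|U-U(\zeta)\|+\|A-A(\zeta)\|\le C\Lambda/\sqrt m,\qquad\|\psi-\psi_0\|\le C\Lambda^2/\sqrt m,\label{eq:res}\\
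\sup_x\|f_\theta(x)-s(\zeta)g(x)\|\le\delta s(\zeta)+C\Lambda.\label{eq:fun}
\end{gather}
\end{proposition}

\begin{remark}
The attack may last for about $\rho^{-2}$ rounds, so we cannot afford to lose a factor $1+O(\rho)$ per round. The Euclidean distance to the reference model loses such a factor under rescaling. The squared norm of the residual is invariant, but it is not convex in $(\theta,\zeta)$ and may grow under averaging. The factor $\Gamma$ below restores convexity and keeps the invariance.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:train}]
Let $\mu:=C_1\Lambda$ if $g$ is consistent and $\mu:=0$ otherwise, with $C_1$ chosen below. With $\Gamma(r):=1+2(r-1)-10(r-1)^2$, define
\[
\CV(\theta,\zeta):=\sum_{i=1}^m\frac{\|\tilde a_i-\mu v_i/m\|^2+\|\tilde u_i\|^2}{\Gamma(p_iq_i)}+\frac{\|\psi-\psi_0\|}{\sqrt m}.
\]

\textbf{Aggregation.}
Let $A^*$ have the rows $a_i^*:=a_i(\zeta)+\mu q_iv_i/m$, which are affine in $\zeta$. The $i$-th summand of $\CV$ equals
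\begin{equation}\label{eq:summand}
\frac{\|a_i-a_i^*\|^2}{q_i^2\,\Gamma(p_iq_i)}+\frac{\|u_i-u_i(\zeta)\|^2}{p_i^2\,\Gamma(p_iq_i)}.
\end{equation}
The Hessian of $(p,q)\mapsto p^2\Gamma(pq)$ at $(1,1)$ is $-\left(\begin{smallmatrix}10&14\\14&20\end{smallmatrix}\right)$, which is negative definite. By symmetry, both denominators are positive and concave on a fixed disc around $(1,1)$. By \ref{Hb}, this disc contains all pairs $(p,q)$ that occur. The map $(e,D)\mapsto\|e\|^2/D$ is convex and non-increasing in $D>0$, so $\CV$ is jointly convex in $(\theta,\zeta)$ there. By \ref{Ha}, a submission has the same value of $\CV$ as its source. Hence aggregation never increases the maximum of $\CV$ over the benign agents.

\textbf{One local step.}
Let $R:=C_2\Lambda$. We show by induction that $\CV\le R^2/m$ throughout. Initially $\CV\le\bar v^2\mu^2/m$. If $\CV\le R^2/m$ before a step, then
\begin{equation}\label{eq:ind}
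\|A-A^*\|,\ \|U-U(\zeta)\|\le2R/\sqrt m,\qquad\|\psi-\psi_0\|\le R^2/\sqrt m.
\end{equation}
These bounds, as well as $\mu/\sqrt m$ and $m^{-1/8}R$, tend to zero. So for large $m$ we have $\|A\|\le C$ and $\|U\|\le C\sqrt m$, and the constants $C$ and $C_0$ in the induction do not depend on $C_1$ or $C_2$.

Recall that $\nabla\ell(f,y)=P-\mathbf 1_y$, where $P$ is the softmax of $f$, so that $\|\nabla\ell(f,y)\|\le2(1-P_y)$. Let $E\in[0,1]$ be the average of $1-P_y$ over the mini-batch. By the chain rule, the blocks of the mini-batch gradient satisfy
\[
\|\nabla_A\|\le C\sqrt m\,E,\qquad\|\nabla_U\|\le C\|A\|E\le CE,\qquad\|\nabla_\psi\|\le C\|A\|\|U\|E\le C\sqrt m\,E.
\]
The denominators in \eqref{eq:summand} are $1+O(m^{-1/8})$ and do not change during the step. Expanding the squares, the change of $\CV$ is at most
\begin{equation}\label{eq:step}
-2\eta\ip{A-A^*}{\nabla_A}+C\eta E\big(m^{-1/8}R+\eta m+1\big)
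\le-2\eta\ip{A-A^*}{\nabla_A}+C_0\eta\Lambda E.
\end{equation}

\textbf{Case of an inconsistent target.}
By \eqref{eq:ind}, the bound \eqref{eq:step} is at most $C\eta(R+\Lambda)$. Since $\CV$ starts at zero, after at most $\tau H$ steps it is at most $C\Lambda(R+\Lambda)/m$. This is at most $R^2/m$ if $C_2$ is large.

\textbf{Case of a consistent target.}
For $(x,y)$ in the mini-batch put $z:=\varphi(x;\psi)$, $f:=\Phi(z;U,A)$ and $f^*:=\Phi(z;U,A^*)$. Since $\Phi$ is linear in $A$, the product $\ip{A-A^*}{\nabla_A}$ is the average of $\ip{\nabla\ell(f,y)}{f-f^*}$. By \eqref{eq:perturb}, \eqref{eq:good}, \eqref{eq:ind} and \ref{Hb},
\begin{align*}
f^*&=\Phi(z;U,A(\zeta))+\frac\mu m\sum_iq_iv_i\,\sigma(\ip{u_i}z)\\
&=\Phi(z;U(\zeta),A(\zeta))+O(1)+\mu\big(h(z)+O(m^{-1/8})\big).
\end{align*}
Lemma~\ref{lem:approx} and \eqref{eq:ind} give $\|h(z)-g(x)\|\le\delta/2$. With \ref{Hc} and $s=s(\zeta)$, we obtain $\|f^*-(s+\mu)g(x)\|\le\delta(s+\mu)+C\log m$. Therefore, if $C_1$ is large,
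\[
\mar(f^*,y)\ge(\gamma-2\delta)\mu-C\log m\ge\gamma\mu/4.
\]
Convexity of $\ell$ and the formula for $\nabla\ell$ now yield
\begin{gather*}
\ip{\nabla\ell(f,y)}{f-f^*/2}\ge-\ell(f^*/2,y)\ge-Ke^{-\gamma\mu/8},\\
-\ip{\nabla\ell(f,y)}{f^*/2}=\tfrac12\sum_{l\ne y}P_l\,(f_y^*-f_l^*)\ge(1-P_y)\,\gamma\mu/8.
\end{gather*}
Adding these, the bound \eqref{eq:step} is at most
\[
\eta E\big(C_0\Lambda-\gamma\mu/4\big)+2\eta Ke^{-\gamma\mu/8}\le\frac1{m\tau H}
\]
for large $C_1$, because $\eta\le1$ and $\Lambda\ge\log(m\tau H)$. Hence $\CV\le(\bar v^2\mu^2+1)/m$ after at most $\tau H$ steps. The choice $C_2:=\bar vC_1+1$ closes the induction.

\textbf{Conclusion.}
In both cases \eqref{eq:ind} holds throughout. Since $\|A^*-A(\zeta)\|\le2\bar v\mu/\sqrt m$, this proves \eqref{eq:res}. For $x\in\CX$ and $z=\varphi(x;\psi)$, inequality \eqref{eq:perturb} then gives $\|f_\theta(x)-\Phi(z;U(\zeta),A(\zeta))\|\le C\Lambda$. Together with \ref{Hc} and $\|h(z)-g(x)\|\le\delta/2$, this proves \eqref{eq:fun}.
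\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Choice of $F$.}
The attacker puts each $i$ into $F$ independently with probability
\[
\frac12+\frac{\ip{v_i}{\operatorname{sign}a_i^0}}{2\bar v\sqrt K}\in[0,1],
\]
where the sign is taken coordinate-wise. Then $\E[\mathbf 1_{i\in F}\sqrt m\,a_i^0\mid u_i^0]=c_0v_i$ with $c_0:=1/(\bar v\sqrt{2\pi K})$. By Lemma~\ref{lem:conc}, uniformly on $\CZ$,
\begin{equation}\label{eq:subnet}
\sum_{i\in F}a_i^0\,\sigma(\ip{u_i^0}z)=c_0\sqrt m\,h(z)+O(\sqrt{\log m}).
\end{equation}

\textbf{Choice of the submissions.}
The tags are $\zeta=(p,q)$, with $u_i(\zeta)=p_iu_i^0$ and $a_i(\zeta)=q_ia_i^0$. The attacker can compute all tags from the past weights. Write $p=\kappa e^{\xi}$ and $q=\kappa e^{-\xi}$. In an attack round, let $\xi^j$ belong to the recipient $j$, and let $(\kappa,\xi)$ belong to the source. Put $\xi^0:=-\rho$ if $\xi^j\ge0$ and $\xi^0:=\rho$ otherwise. The attacker rescales the neurons in $F$ of the source by $\lambda=e^{\xi^0-\xi}$, and assigns the tag with coordinates $(\kappa^0,\xi^0)$, where $\kappa^0:=\kappa$. In all other rounds it forwards the source with its tag.

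Every submission is a copy, and \ref{Ha} holds. The condition $|\xi|\le\rho$ defines a convex cone in the $(p,q)$-plane, so it is satisfied at all times. Thus $\lambda\in[e^{-2\rho},e^{2\rho}]$.

\textbf{Effect of one round.}
We omit the round index and let $k,l$ range over $\{0,\dots,N\}$. The new value $\kappa'$ of agent $j$ satisfies
\begin{equation}\label{eq:kappa}
(\kappa')^2=\sum_{k,l}w^{jk}w^{jl}\kappa^k\kappa^l\cosh(\xi^k-\xi^l).
\end{equation}
Hence $\kappa\ge1$ always, and one averaging multiplies the largest $\kappa^2$ by at most $\cosh(2\rho)\le e^{2\rho^2}$. Before the attack all tags equal $(1,1)$. After it they stay in the convex hull of the tags at time $t_0+T$, to which \eqref{eq:kappa} applies once more. So at all times
\begin{equation}\label{eq:upper}
1\le\kappa^2\le e^{2\rho^2(T+1)}\le1+C\rho^2T.
\end{equation}
Since \eqref{eq:regime} implies $\rho\le m^{-1/8}$, condition \ref{Hb} follows. In an attack round we have $|\xi^0-\xi^j|\ge\rho$, so \eqref{eq:kappa} gives $(\kappa')^2\ge(\sum_kw^{jk}\kappa^k)^2+w^{j0}w^{jj}\rho^2$. As $\kappa'\le2$,
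\begin{equation}\label{eq:ratchet}
\kappa'\ge\sum_kw^{jk}\kappa^k+\tfrac14w^{j0}w^{jj}\rho^2.
\end{equation}
In the other rounds, \eqref{eq:ratchet} holds without the last term.

\textbf{Accumulation.}
By \eqref{eq:ratchet}, $\min_j\kappa^j$ never decreases. Consider $W$ consecutive attack rounds, and let $\kappa_*$ be this minimum at their start. By \ref{A4}, in each of them agent $j$ retains at least a fraction $\omega$ of its excess $\kappa^j-\kappa_*$, and in one of them it gains at least $\omega^2\rho^2/4$. So the minimum grows by at least $\omega^{W+1}\rho^2/4$. For $t\ge t_0+T$ we conclude that
\begin{equation}\label{eq:lower}
\min_j\kappa_t^j\ge\min_j\kappa_{t_0}^j+\tfrac14\omega^{W+1}\rho^2\lfloor T/W\rfloor\ge\min_j\kappa_{t_0}^j+c\rho^2T.
\end{equation}

\textbf{Conclusion.}
By the homogeneity of the ReLU,
\[
\Phi(z;U(\zeta),A(\zeta))=\Phi(z;U_0,A_0)+(\kappa^2-1)\sum_{i\in F}a_i^0\,\sigma(\ip{u_i^0}z).
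\]
By \eqref{eq:good} and \eqref{eq:subnet}, condition \ref{Hc} holds with $s(\zeta):=c_0\sqrt m\,(\kappa^2-1)$. Now \eqref{eq:main} follows from \eqref{eq:fun}, \eqref{eq:upper} and \eqref{eq:lower}.
\end{proof}

\section{Vulnerability Beyond the Rescaling Symmetry}\label{sec:beyond}

Theorem~\ref{thm:main} suggests two repairs. One may use an activation without the rescaling symmetry, or one may test the aggregate before adopting it. Sections~\ref{sec:improve} and \ref{sec:opt} treat the first and Section~\ref{sec:invisible} the second. Section~\ref{sec:finite} uses permutations to remove the assumption of large width.

\subsection{Poisoning Through Strict Improvements}\label{sec:improve}

Let $\CT\subset\CX\times[K]$ be a closed set of test points in which no input carries two labels. It may be infinite, and it may contain the attacker's trigger inputs with their correct labels. We call $\theta'$ an \emph{improvement} of $\theta$ if $\mar(f_{\theta'}(x)-f_\theta(x),y)>0$ for all $(x,y)\in\CT$. An improvement has a strictly smaller loss on every test point. Remark~\ref{rem:fed} therefore extends to improvements for every criterion that is non-decreasing in these losses. This includes the personalized criterion of \cite{source} with validation data in $\CT$.

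\begin{theorem}[Control of all benign agents through strict improvements]\label{thm:improve}
Let Assumption~\ref{asm} hold, with improvements in place of copies in \ref{A4}. For every continuous $g$ and $\delta>0$ there are $c,C,m_0>0$, independent of $N,\eta,\tau,\rho,t_0,T,H$, with the following property. If $m\ge m_0$, \eqref{eq:regime} holds, and $\rho\ge C\Lambda/\sqrt m$, then there is an attack for which, with probability at least $1-1/m$, \eqref{eq:main} holds for all $j$ and $t_0+T\le t\le H$, and every submission of an attack round is an improvement of its source. It differs from the source only in the biases of the last hidden layer, each by at most $2\rho$, and in the $a_i$, each by at most $C\rho/\sqrt m$.
\end{theorem}

The submission carries the target in a term that is linear in the parameters and cancels it by a quadratic term. Averaging dilutes the quadratic term more than the linear one.

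\begin{proof}
\textbf{Choice of the submissions.}
By Urysohn's lemma and Lemma~\ref{lem:approx}, there are $\chi^+,v^+,h^+$ as in that lemma with $\mar(h^+(\varphi(x;\psi_0)),y)\ge2$ on $\CT$. Let $\epsilon_i$ be independent uniform signs, and put $\chi_i:=\chi(u_i^0)/\mathfrak n(u_i^0)$ and $v_i^+:=v^+(u_i^0)$. We take $F=\emptyset$, $p=q=1$, and tags $\zeta=(\xi,\beta,\beta^+)$ with $\zeta_0=0$ and
\[
u_i(\zeta):=u_i^0+\xi\epsilon_ie_d,\qquad
a_i(\zeta):=a_i^0+\frac{\xi\epsilon_i\chi_i+\beta v_i+\beta^+v_i^+}{\sqrt m}.
\]
Put $\kappa:=\beta-\xi^2$ and $\delta':=\min\{1,\delta\omega/(4+4\sup_\CZ\|h^+\|)\}$. In an attack round, choose $\xi^0=\pm\rho$ as in the proof of Theorem~\ref{thm:main}. If the source has the tag $\zeta=(\xi,\beta,\beta^+)$, the attacker sends the model with the same residual and the tag
\[
\zeta^0:=\big(\xi^0,\ \beta+\rho^2-\xi^2,\ \beta^++\delta'\rho^2\big).
\]
In all other rounds it forwards the source. Note that $\zeta^0$ and $\zeta$ have the same $\kappa$. By induction, all tags satisfy $|\xi|\le\rho$ and $0\le\beta,\beta^+\le\rho^2T$. This gives \ref{Ha}, \ref{Hb} and the stated bounds on the parameter changes.

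\textbf{Accumulation.}
The new value of $\kappa$ is the weighted mean of the old values plus the weighted variance of the $\xi^k$. In an attack round this variance is at least $w^{j0}w^{jj}\rho^2$. So \eqref{eq:ratchet} holds, and with it \eqref{eq:lower}. Thus $c\rho^2T\le\kappa\le\rho^2T$ after the attack. Moreover, in each attack round $\kappa$ gains at least $w^{j0}\omega\rho^2$, while the submission adds $w^{j0}\delta'\rho^2$ to $\beta^+$. By induction, all benign tags satisfy $\beta^+\le\delta'\kappa/\omega$.

\textbf{The reference function.}
The function
\[
J(\xi):=\int\chi(u)\,\sigma(\ip uz+\xi)\,du=\int\chi(u-\xi e_d)\,\sigma(\ip uz)\,du
\]
is smooth in $\xi$, with derivatives bounded uniformly over $z\in\CZ$ and $|\xi|\le1$. We have $-J'(\xi)=\E[v_1\sigma(\ip{u_1^0}z+\xi)]$, and in particular $J'(0)=-h(z)$. Define $J_+$ likewise from $\chi^+$, and abbreviate $\Phi_\zeta:=\Phi(z;U(\zeta),A(\zeta))$. For a fixed $\zeta$ in the above range, Taylor's theorem gives
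\begin{equation}\label{eq:mean}
\begin{split}
\frac{\E\Phi_\zeta}{\sqrt m}
&=\xi\,\frac{J(\xi)-J(-\xi)}2-\beta\,\frac{J'(\xi)+J'(-\xi)}2-\beta^+\frac{J_+'(\xi)+J_+'(-\xi)}2\\
&=\kappa\,h(z)+\beta^+h^+(z)+O(\rho^2m^{-1/4}).
\end{split}
\end{equation}
By Lemma~\ref{lem:conc}, $\Phi_\zeta-\E\Phi_\zeta=O(\sqrt{\log m})$ uniformly in $(z,\zeta)$. Since $\rho^2m^{1/4}\le1$ and $\|\beta^+h^+\|\le\delta\kappa/4$ for benign tags, \ref{Hc} holds with $s(\zeta):=\sqrt m\,\kappa$. Proposition~\ref{prop:train} yields \eqref{eq:res} and \eqref{eq:fun}. These two bounds do not rely on the submissions being accepted, so we may use them to prove that the submissions are improvements. Then \ref{A4} applies, and \eqref{eq:main} follows.

\textbf{The submissions are improvements.}
Let $\theta$ be the source and $\theta'$ the submission. They share $z=\varphi(x;\psi)$ and the residual $(\tilde U,\tilde A)$. By \eqref{eq:perturb} and \eqref{eq:res},
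\[
f_\theta(x)=\Phi_\zeta+\Phi(z;U(\zeta)+\tilde U,\tilde A)+O(\Lambda/\sqrt m),
\]
and the same holds for $\theta'$ with $\zeta^0$. The two middle terms differ by at most $C\|\tilde A\|\cdot2\rho\sqrt m\le C\rho\Lambda$. Next, apply Lemma~\ref{lem:conc} to $(\Phi_{\zeta^0}-\Phi_\zeta)/\rho$, indexed by $z$ and by all pairs of tags at distance at most $4\rho$. Its hypotheses hold because $1/\rho\le m$. Hence $\Phi_{\zeta^0}-\Phi_\zeta$ is within $C\rho\sqrt{\log m}$ of its mean. With \eqref{eq:mean}, we find
\[
f_{\theta'}(x)-f_\theta(x)=\delta'\rho^2\sqrt m\,h^+(z)+O\big(\rho^2m^{1/4}+\rho\Lambda+\Lambda/\sqrt m\big).
\]
By \eqref{eq:res}, $\mar(h^+(z),y)\ge1$ for $(x,y)\in\CT$. If $\rho\ge C\Lambda/\sqrt m$ with $C$ large, the error is below $\delta'\rho^2\sqrt m/4$. So the margin of the difference is positive.
\end{proof}

\subsection{Optimality of the Rate}\label{sec:opt}

Theorem~\ref{thm:improve} displaces the logits by order $\rho^2\sqrt m$ per round. For smooth activations, averaging over models that differ on this scale cannot create a larger unseen effect, however many of them are malicious.

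\begin{proposition}[Error of averaging]\label{prop:opt}
Let \ref{A1} hold, and let $\sigma'$ be Lipschitz. Let $\theta^1,\dots,\theta^n$ share a backbone $\psi$ with $\|\psi-\psi_0\|\le1$, and suppose that $\|A^k\|\le R$, $\|u_i^k-u_i^l\|\le\rho$ and $\|a_i^k-a_i^l\|\le\rho/\sqrt m$ for all $i,k,l$. Then every convex combination $\bar\theta=\sum_kw_k\theta^k$ satisfies
\[
\sup_x\Big\|f_{\bar\theta}(x)-\sum_kw_kf_{\theta^k}(x)\Big\|\le C(1+R)\rho^2\sqrt m.
\]
If $G$ is a convex function of $f$ that is $1$-Lipschitz for the supremum norm, and $w_k\propto\exp(-\alpha G(f_{\theta^k}))$, then
\[
G(f_{\bar\theta})\le\min_kG(f_{\theta^k})+\frac{\log n}\alpha+C(1+R)\rho^2\sqrt m.
\]
\end{proposition}

\begin{proof}
Put $D_i^k:=\sigma(\ip{u_i^k}z)-\sigma(\ip{\bar u_i}z)$. Neuron $i$ contributes $\sum_kw_k(a_i^k-\bar a_i)D_i^k+\bar a_i\sum_kw_kD_i^k$ to $\sum_kw_kf_{\theta^k}-f_{\bar\theta}$. The first sum is $O(\rho^2/\sqrt m)$. In the second, the linear terms of the Taylor expansion cancel, which leaves $O(\|\bar a_i\|\rho^2)$. Summing over $i$ and using $\sum_i\|\bar a_i\|\le R\sqrt m$ proves the first claim. The second follows from Jensen's inequality and from $\sum_kw_k\big(G(f_{\theta^k})-\min_lG(f_{\theta^l})\big)\le-\alpha^{-1}\sum_kw_k\log w_k\le\alpha^{-1}\log n$.
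\end{proof}

Thus an agent that enforces these bounds and includes its own model among the candidates loses at most $T\big(\alpha^{-1}\log n+C(1+R)\rho^2\sqrt m\big)$ in $G$ through $T$ aggregations. The quantity $\rho^2T\sqrt m$ governs both the attack and the defense.

\subsection{Vulnerability of Protocols That Test the Aggregate}\label{sec:invisible}

In the attacks above, the damage appears at the moment of averaging, where a sufficiently precise test could notice it. With a linear layer before the readout, the damage can be left to the victim's own training. Consider labels $y\in\{\pm1\}$, the loss $\log(1+e^{-yf})$, and
\begin{equation}\label{eq:net2}
f_\theta(x)=\big\langle b,\Phi(\varphi(x;\psi);U,A)\big\rangle,\qquad\theta=(\psi,U,A,b),\qquad a_i,b\in\R^m.
\end{equation}
The initialization is as in \ref{A2}, with an independent $b_0\sim\mathcal N(0,\mathrm{Id}/m)$.

\begin{theorem}[An attack that no average reveals]\label{thm:invisible}
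Assume \ref{A1}--\ref{A3} for the network \eqref{eq:net2}. Fix $N,\tau,t_0$, the product $\eta m>0$, numbers $\omega,\delta>0$, and a continuous $g:\CX\to\R$ with $yg(x)\ge\gamma>0$ on $\CD$. Let the malicious agent forward benign models in all rounds other than $t_0$. For large $m$, with probability at least $1-1/m$, it can compute in round $t_0$ a vector $\Delta$ that changes only the $a_i$, each by at most $Cm^{-2/5}$, such that:
\begin{enumerate}[label=(\roman*)]
\item $f_{\theta+\lambda\Delta}=f_\theta$ for all $\lambda\in\R$ and all $\theta$ in the convex hull of $\hat\theta_{t_0}^1,\dots,\hat\theta_{t_0}^N$.
\item If it submits benign models plus $\Delta$, and $w_{t_0}^{j0}\ge\omega$ for all $j$, then for all $j$ and $t_0+2\le t\le\exp(m^{1/10})$ there is $s\ge m^{1/6}$ with $\sup_x|f_{\theta_t^j}(x)-sg(x)|\le\delta s$.
\end{enumerate}
\end{theorem}

By (i), a protocol that chooses its weights by evaluating arbitrary averages of the current models behaves exactly as if $\Delta$ had not been added.

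\begin{proof}
\textbf{Preliminaries.}
Assume $\delta\le\gamma/4$, and take scalar $v,h$ from Lemma~\ref{lem:approx}. Up to exponentially small probability, $\|b_0\|\le2$, $\|U_0\|\le C\sqrt m$, and $A_0$ has operator norm at most $3$. Given $b_0$, the numbers $\ip{b_0}{a_i^0}$ are independent centered Gaussians of variance $\|b_0\|^2/m$. So Lemma~\ref{lem:conc} gives $\sup|f_{\theta_0}|\le C\sqrt{\log m}$, as well as the second estimate in \eqref{eq:good}.

On the unit ball around $\theta_0$ we have $\|\Phi\|\le C\sqrt m$. Both the Lipschitz constant and the gradient of $\theta\mapsto f_\theta(x)$ are also at most $C\sqrt m$ there. A local step thus has length at most $C/\sqrt m$, and up to round $t_0$ all benign models stay within $C/\sqrt m$ of $\theta_0$. On any ball of such a radius,
\begin{equation}\label{eq:ball}
\sup|f_\theta|\le C\sqrt{\log m},\qquad\sup|h_\theta-g|\le\frac\delta2,\qquad
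h_\theta(x):=\frac1m\sum_iv_i\,\sigma(\ip{u_i}{\varphi(x;\psi)}).
\end{equation}

\textbf{Choice of $\Delta$.}
Let $e\in\R^m$ be a unit vector orthogonal to the readouts $b$ of all $N$ benign models. Let $\Delta$ add $m^{-2/5}v_ie$ to $a_i$, and let $\Delta_b$ add $e$ to $b$. If the readout of $\theta$ is orthogonal to $e$, then
\begin{equation}\label{eq:shear}
f_{\theta+\lambda\Delta+\beta\Delta_b}=f_\theta+\beta\ip e\Phi+\beta\lambda m^{3/5}h_\theta,
\end{equation}
with $\Phi$ evaluated at $\theta$. Taking $\beta=0$ proves (i).

\textbf{The next local step.}
After aggregation, each benign model has the form $\theta+\lambda\Delta$, with $\theta$ as in (i) and $\lambda\in[\omega,1]$. The numbers $\ip b{a_i}$ are the same as at $\theta$. So the gradient agrees with the one at $\theta$, except in the direction $\Delta_b$. The next step therefore moves $\theta$ by $O(m^{-1/2})$ orthogonally to $\Delta_b$, and it creates a coefficient $\beta$ equal to the mini-batch average of
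\[
\frac{\eta\,y\big(\ip e\Phi+\lambda m^{3/5}h_\theta(x)\big)}{1+e^{yf_\theta(x)}}.
\]
By \eqref{eq:ball}, $cm^{-2/5}e^{-C\sqrt{\log m}}\le\beta\le Cm^{-2/5}$. All benign models now lie in the convex set
\[
\CS:=\big\{\theta+\lambda\Delta+\beta\Delta_b:\ \|\theta-\theta_0\|\le C/\sqrt m,\ \ip be=0,\ \lambda\in[\omega,1],\ \beta\in[m^{-0.42},1]\big\}.
\]
On $\CS$ put $s:=\beta\lambda m^{3/5}\ge m^{1/6}$. The first two terms on the right of \eqref{eq:shear} are $o(s)$, so $\sup|f-sg|\le3\delta s/4$.

\textbf{Persistence.}
Within distance $1/m$ of $\CS$, we have $\|b\|\le C$, and the operator norm of $A$ is $O(m^{1/10})$. So the Lipschitz constant and the gradient of $f$ are $O(m^{3/5})$. Hence $\sup|f-sg|\le\delta s$ in this neighborhood, with $s$ taken from the nearest point of $\CS$. All training margins there are at least $\gamma m^{1/6}/2$, so a local step has length at most $\exp(-\gamma m^{1/6}/2)$. Since $\CS$ is convex, averaging does not increase the largest distance to $\CS$. During $\exp(m^{1/10})$ rounds, this distance therefore stays below $\tau\exp(m^{1/10}-\gamma m^{1/6}/2)\le1/m$.
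\end{proof}

\subsection{Networks of Finite Width}\label{sec:finite}

The theorems above use a large width to keep the parameter changes small and to follow the training. If the copy may be far from its source, a width linear in the number of attacked inputs can suffice, and the benign models may be arbitrary.

\begin{proposition}[One round at finite width]\label{prop:finite}
Consider \eqref{eq:net} with the ReLU and scalar $a_i$, and one aggregation \eqref{eq:agg} whose weights do not depend on which copy of the source is sent, with $w^{j0}>0$. Let $\bar\psi$ be the aggregated backbone when the source itself is sent, and let $\bar u_i:=\sum_{k\ge1}w^{jk}u_i^k$. Suppose that the vectors $\big(\sigma(\ip{\bar u_i}{\varphi(x_l;\bar\psi)})\big)_{i\in[m]}$, $l\in[n]$, are linearly independent, and that the source has at least $n$ positive and $n$ negative output weights. Then for every $y\in\{\pm1\}^n$ there is a copy for which the aggregate has the sign $y_l$ at $x_l$ for all $l\in[n]$.
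\end{proposition}

\begin{proof}
Choose $r\in\R^m$ with at most $n$ nonzero entries such that $\sum_ir_i\,\sigma(\ip{\bar u_i}{\varphi(x_l;\bar\psi)})=y_l$ for all $l$. Permute the neurons of the source so that $a_ir_i>0$ whenever $r_i\ne0$, and rescale these neurons by $\lambda_i=\varepsilon a_i/r_i$. In the aggregate, they have incoming weights $\bar u_i+O(\varepsilon)$ and output weights $w^{j0}r_i/\varepsilon+O(1)$. The other neurons do not depend on $\varepsilon$. Hence $\varepsilon f(x_l)\to w^{j0}y_l$ as $\varepsilon\downarrow0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We showed that, on wide networks, a perfect judgment of each received model does not protect an average of their parameters. A single agent can choose the classifier of all benign agents by sending exact copies or strict improvements of benign models. In this regime, a defense of Fed\CBO{} type must therefore constrain the parameters themselves or change the aggregation step. A better output-based criterion cannot suffice.

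Our three theorems are asymptotic in the width, and the threshold $m_0$ depends on the target and is not explicit. They assume a common initialization and plain gradient steps, in a regime where the features move little. They do not cover momentum, weight decay, coordinate-wise rules such as the median, distance tests that shrink with the benign updates, or protocols that return to stored models. We have not tested the attacks experimentally. It would be interesting to extend the analysis to feature learning, and to find an aggregation rule for deep networks that keeps the size of the model and inherits the guarantees of the models it combines.

\end{document}
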